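\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\R{{\mathbb R}}
\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\IND{{\mathbb I}}
\def\eps{\varepsilon}
\DeclareMathOperator{\diam}{diam}

\title{Pointwise consistency of prototype rules\\ and differentiation by random Voronoi cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Proto-NN rule averages $n$ labels over the Voronoi cells of $m_n$ random prototypes. Its integrated error tends to zero in every separable metric space, even where the $k$-NN rule fails for lack of a differentiation theorem. We ask whether its prediction at a given point converges.

We first prove that the Voronoi cells of a growing sample satisfy Lebesgue's differentiation theorem, almost surely, for every density on $\R^d$ and every integrable function. We then show that, for every density and every nondecreasing $m_n\to\infty$ with $m_n\le n$, Proto-NN is strongly pointwise consistent for bounded labels if and only if $\sum_n n^{-1}(m_n/n)^{d+2}<\infty$. Thus the critical number of labels per cell is $(\log n)^{1/(d+2)}$, against $\log\log n$ neighbors for $k$-NN. Finally, the density cannot be dispensed with. For every $m_n\to\infty$ with $m_n/n\to0$ there is a noiseless problem in the Euclidean plane on which Proto-NN misclassifies almost every point infinitely often.
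\end{abstract}

\section{Introduction}

Let $X$ be a random element of a separable metric space, with distribution $\mu$, and let $Y$ be an integrable real label with regression function
\[
f(x)=\EXP\{Y\mid X=x\}.
\]
When $Y$ takes finitely many values, put $P_y(x)=\PROB\{Y=y\mid X=x\}$, and call any label that maximizes $P_y(x)$ a Bayes decision at $x$.

An estimate $f_n$ of $f$ is computed from the first $n$ terms of a sequence $(X_1,Y_1),(X_2,Y_2),\dots$ of independent copies of $(X,Y)$. It is strongly consistent in $L^1$ if
\[
\int|f_n(x)-f(x)|\,\mu(dx)\to0\qquad\text{a.s.}
\]
This makes the set on which $f_n$ errs small. It does not prevent that set from moving with $n$ and returning to every point infinitely often. The following standard notion does.

\begin{definition}
The estimate $f_n$ is \textbf{strongly pointwise consistent} if, almost surely, $f_n(x)\to f(x)$ for $\mu$-almost all $x$.
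\end{definition}

By Fubini's theorem, ``almost surely'' and ``for $\mu$-almost all $x$'' may be interchanged, here and below.

In $\R^d$, \citet{Dev81} proved that the $k$-nearest neighbor ($k$-NN) estimate is strongly pointwise consistent for every $\mu$ and every bounded $Y$, if $k/n\to0$ and $k/\log n\to\infty$. \citet{Dev82} showed that, for suitably regular sequences $k=k_n$, the exact growth requirement is $k/\log\log n\to\infty$. See \citet[Chapter 25]{GKKW02} for other estimates. The $k$-NN results rest on the Lebesgue--Besicovitch theorem, by which the $\mu$-averages of $f$ over small balls converge almost everywhere. In infinite dimension that theorem can fail \citep{Pre79}, and the consistency of $k$-NN can fail with it \citep{CG06}.

Following \citet{HKSW21}, \citet{GW21} got around this obstacle with the Proto-NN rule, which replaces the balls by the Voronoi cells of an unlabeled sample. They proved that for bounded $Y$ it is strongly consistent in $L^1$ in every separable metric space. The heart of their proof is that averages over random Voronoi cells always converge in $L^1(\mu)$. This suggests the question of the present paper: \emph{do these averages also converge almost everywhere, and is Proto-NN pointwise consistent?}

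We know of no earlier treatment of this question. The closest work is that of \citet{BPS26}, who bound the error of Proto-NN at a fixed point and a fixed sample size, for Lipschitz $f$ and under regularity conditions on $\mu$. They attribute the weak confidence level of their bound to the occasional very small cell. For an arbitrary density, \citet{DGLW17} and \citet{GC20} found the limit law of the measure of a cell and bounded its diameter in probability. \citet{Pen07} proved almost sure convergence in measure for the Voronoi approximation of a set. None of these results follows the cell of one point along the whole sequence of partitions.

In Section~\ref{sec:pos} we show that the Voronoi averages converge almost everywhere whenever $\mu$ has a density on $\R^d$ (Theorem~\ref{thm:diff}). We also find the exact condition on the number of prototypes under which Proto-NN is then strongly pointwise consistent (Theorems~\ref{thm:suff} and~\ref{thm:nec}). No continuity of $f$ and no bound on the density is assumed. In Section~\ref{sec:neg} we show that without a density both conclusions fail, already in the plane (Theorem~\ref{thm:plane}).

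\paragraph{On the shape of the cells.}
Neither classical route to a differentiation theorem applies directly. A new prototype takes territory from several old cells, so the partitions are not nested and the averages do not form a martingale. The cells are convex, but for $d\ge2$ convex sets of unrestricted shape do not differentiate even indicator functions \citep{Guz75}. Nor can thin cells be ignored: they are unlikely at any one scale, but there are infinitely many scales. We therefore allow the cells to be thin. We fix a large compact set on which Lebesgue's theorem holds uniformly, and show that the cell of a typical point is eventually at least as thick, up to a constant, as the holes of this set that it meets.

\section{Pointwise consistency of Proto-NN}\label{sec:pos}

Let the prototypes $X'_1,X'_2,\dots$ be a single sequence of independent copies of $X$, independent of the labeled data. For $i\le m$, the cell $A_{m,i}$ consists of the points whose nearest neighbor among $X'_1,\dots,X'_m$ is the nucleus $X'_i$, with ties going to the smaller index. Write $A_m(x)$ for the cell that contains $x$, and put
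\[
\bar f_m(x)=\frac1{\mu(A_m(x))}\int_{A_m(x)}f\,d\mu .
\]
Given integers $m_n$, the Proto-NN estimate is
\[
f_n(x)=\frac{\sum_{i=1}^nY_i\,\IND_{\{X_i\in A_{m_n}(x)\}}}{\sum_{i=1}^n\IND_{\{X_i\in A_{m_n}(x)\}}},
\]
where $0/0=0$. The Proto-NN classifier $\tilde g_n(x)$ returns a most frequent label in the same cell. From now on the space is $\R^d$ with the Euclidean norm.

Our first result concerns the cells alone.

\begin{theorem}\label{thm:diff}
Suppose that $\mu$ has a density and $f\in L^1(\mu)$. Then, almost surely, for $\mu$-almost all $x$,
\[
\lim_{m\to\infty}\frac1{\mu(A_m(x))}\int_{A_m(x)}|f(z)-f(x)|\,\mu(dz)=0 .
\]
In particular, $\bar f_m(x)\to f(x)$.
\end{theorem}

For consistency in $L^1$ it is enough that $m_n\to\infty$ and $m_n/n\to0$ \citep{GW21}. Pointwise consistency is governed by the stronger condition
\begin{equation}\label{eq:test}
\sum_{n=1}^\infty\frac1n\Big(\frac{m_n}{n}\Big)^{d+2}<\infty .
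\end{equation}

\begin{theorem}\label{thm:suff}
Suppose that $\mu$ has a density and $Y$ is bounded. If $m_n$ is nondecreasing, tends to infinity and satisfies \eqref{eq:test}, then $f_n$ is strongly pointwise consistent.
\end{theorem}

Applying this to the labels $\IND_{\{Y=y\}}$ gives the statement for classification.

\begin{corollary}
Let $\mu$ and $m_n$ be as in Theorem~\ref{thm:suff}, and let $Y$ take finitely many values. Then, almost surely, for $\mu$-almost all $x$, the label $\tilde g_n(x)$ is a Bayes decision for all large $n$.
\end{corollary}

There is no density for which condition \eqref{eq:test} can be weakened.

\begin{theorem}\label{thm:nec}
Suppose that $\mu$ has a density and $Y$ takes finitely many values. Let $m_n\le n$ be nondecreasing, tend to infinity and violate \eqref{eq:test}. Then, almost surely, for $\mu$-almost all $x$ and every label $y$ with $P_y(x)>0$,
\[
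f_n(x)=\tilde g_n(x)=y\qquad\text{for infinitely many }n .
\]
\end{theorem}

The ratio $n/m_n$ is the average number of labels in a cell, and so plays the role of $k$ in the $k$-NN rule. If $n/m_n$ is of order $(\log n)^a$, then \eqref{eq:test} holds exactly when $a>1/(d+2)$. Proto-NN thus needs more averaging than $k$-NN, and the requirement weakens as the dimension grows. The exponent counts prototypes. The likeliest way to starve the cell of $x$ is to place a nucleus and $d+1$ surrounding prototypes in a neighborhood of $x$ of mass about $1/n$. This has probability of order $(m_n/n)^{d+2}$, and there is a fresh chance each time $n$ doubles.

\section{Pointwise inconsistency in the plane}\label{sec:neg}

The $L^1$ theorem for Proto-NN and the pointwise theorem for $k$-NN both hold for every $\mu$ on $\R^d$. One might therefore expect the density in Section~\ref{sec:pos} to be superfluous. It is not, however slowly the prototypes are added.

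\begin{theorem}\label{thm:plane}
Let $m_n\to\infty$ and $m_n/n\to0$. There are a compactly supported distribution $\mu$ on $\R^2$ and a Borel function $f:\R^2\to\{0,1\}$ such that, with $Y=f(X)$, for $\mu$-almost all $x$,
\[
\limsup_{m\to\infty}|\bar f_m(x)-f(x)|=\limsup_{n\to\infty}|f_n(x)-f(x)|=1\qquad\text{a.s.}
\]
Moreover, for $\mu$-almost all $x$, almost surely $\tilde g_n(x)\ne f(x)$ for infinitely many $n$, and
\[
\limsup_{n\to\infty}\PROB\{\tilde g_n(x)\ne f(x)\}>0 .
\]
A single pair $(\mu,f)$ serves all such sequences with $\sup_n m_{n+1}/m_n<\infty$.
\end{theorem}

On this problem the error probability of Proto-NN tends to zero, yet at almost no point does its prediction converge to the truth, even in probability. The $k$-NN estimate is strongly pointwise consistent on it. This reverses the comparison between the two rules that is known for the integrated error in infinite dimension.

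The mechanism is as follows. Averaging over a partition is a contraction in $L^1(\mu)$, so for a given $m$ a set of mass $\eps$ can hold the majority in cells of total mass at most $2\eps$. We arrange that the \emph{same} small set takes over different cells at different values of $m$, until it has reached a fixed fraction of the space. Independent copies of this arrangement are then nested in a Cantor set, as is usual in counterexamples to differentiation theorems.

Dimension two is the lowest in which $\bar f_m$ can fail to converge. On the line the cells are intervals, and the maximal operator over intervals is of weak type $(1,1)$ for every $\mu$. It therefore suffices to consider bounded continuous $f$. For such $f$, convergence is clear at atoms and at points approached by the support from both sides, and these points carry all of $\mu$.

\section{Proofs of pointwise consistency}

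Let $\lambda$ be Lebesgue measure, $p$ the density of $\mu$, and $S_{x,r}$ the closed ball with center $x$ and radius $r$. The positive constants $c,C$ may change from line to line. Almost surely the prototypes are distinct, and each cell differs from its closure, a convex polyhedron, by a null set.

We begin with a deterministic bound. Its point is that the distance to the \emph{first} neighbor does not appear.

\begin{lemma}\label{lem:simplex}
Let $a,y_1,\dots,y_q$ be distinct points of $\R^d$, where $q\ge d+1$ and $r_l=\|y_l-a\|$ is nondecreasing in $l$. The closed Voronoi cell $V$ of $a$ contains a ball of radius $r_2/(4d)$, and
\[
\lambda(V)\ge\frac{r_2r_3\cdots r_{d+1}}{2^d\,d!}.
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:simplex}.}
Take $a=0$, so that $V=\{z:\langle z,y_i\rangle\le r_i^2/2\text{ for all }i\}$. For $l=d,d-1,\dots,1$, choose a unit vector $e_l$ orthogonal to the $d-1$ vectors $e_{l+1},\dots,e_d,y_1,\dots,y_{l-1}$, with its sign such that $\langle e_l,y_l\rangle\le0$. Put $z_l=r_{l+1}e_l/2$. For $i\le l$ we have $\langle z_l,y_i\rangle\le0$, and for $i>l$ we have $\langle z_l,y_i\rangle\le r_{l+1}r_i/2\le r_i^2/2$. Hence $V$ contains the simplex with vertices $0,z_1,\dots,z_d$. The $e_l$ are orthonormal, so this simplex has the stated volume. It contains the simplex with vertices $0$ and $r_2e_l/2$, whose inradius is $r_2/(2d+2\sqrt d)\ge r_2/(4d)$.

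\medskip

Let $r_l(m,i)$ be the distance from $X'_i$ to its $l$-th nearest neighbor among the other points of $X'_1,\dots,X'_m$, and put $\sigma_m(x)=r_2(m,i)$ for $x\in A_{m,i}$. Call a nonempty compact set $G$ \emph{$K$-good} if
\[
\mu(S_{y,r})\le Kr^d\qquad\text{for all }y\in G,\ r>0 .
\]
By Lebesgue's theorem and inner regularity, there are $K$-good sets of $\mu$-measure as close to one as we like, if $K$ is large. Given such a set, let $\delta(z)$ be the distance from $z$ to $G$. Then
\begin{equation}\label{eq:upper}
\mu(S_{z,r})\le K(2r)^d\qquad\text{whenever }r\ge\delta(z).
\end{equation}

\begin{lemma}\label{lem:holes}
Let $G$ be $K$-good. For $\mu$-almost all $x\in G$, almost surely, $\diam A_m(x)\to0$ and, for all large $m$,
\begin{equation}\label{eq:holes}
\sup_{z\in A_m(x)}\delta(z)\le\sigma_m(x).
\end{equation}
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:holes}.}
For $x\in G$ and integers $l\ge0$, put
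\[
\Delta_l(x)=\max\{\delta(z):z\in S_{x,2^{-l}}\},\qquad \omega_l(x)=2^l\Delta_l(x)\le1 .
\]
We first use the classical argument of Marcinkiewicz \citep[Chapter I]{Ste70}. On the ball of radius $\Delta_l(x)/2$ around a maximizer we have $\delta\ge\Delta_l(x)/2$. Therefore
\[
\omega_l(x)^{3d/2}\le C\,2^{3ld/2}\int_{S_{x,2^{1-l}}}\delta(z)^{d/2}\,dz .
\]
Since $\delta\le2^{1-l}$ on $S_{x,2^{1-l}}$, Fubini's theorem gives
\[
\int_G\sum_{l\ge0}\omega_l(x)^{3d/2}\,dx
\le C\int\sum_{l\ge0}\big(2^l\delta(z)\big)^{d/2}\,\IND_{\{2^l\delta(z)\le2\}}\,dz
\le C\lambda\{\delta\le2\}<\infty .
\]
So $\mu$-almost every $x\in G$ is a Lebesgue point of $p$ with $p(x)>0$ and
\begin{equation}\label{eq:marc}
\sum_l\omega_l(x)^{3d/2}<\infty .
\end{equation}
Fix such an $x$. Constants may now depend on it.

Next we bound the size of the cell, by a version of the argument in \citet{DGLW17} and \citet{GC20}. Put
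\[
R_j=\sup\{\|z-x\|:z\in A_m(x),\ m\ge2^{jd}\}.
\]
Let $v_0=0$, and let $v_1,\dots,v_q$ be a $1/4$-net of the unit sphere. Suppose that each ball $S_{x+rv_i,r/8}$ contains one of the first $2^{jd}$ prototypes, and let $m\ge2^{jd}$. The nucleus of $A_m(x)$ is then within $r/8$ of $x$. A point at distance $r$ from $x$ is at least $7r/8$ from this nucleus, and at most $3r/8$ from some other prototype. By convexity, $R_j\le r$. As $x$ is a Lebesgue point, there is $l_0$ such that each of these balls has mass at least $cr^d$ for $r\le2^{-l_0}$. Thus
\begin{equation}\label{eq:radius}
\PROB\{R_j>2^{-l}\}\le C\exp(-c\,2^{(j-l)d}),\qquad l\ge l_0 ,
\end{equation}
and $R_j\to0$ almost surely.

Let $T_{j,l}$ be the event that, among the first $2^{(j+1)d}$ prototypes, one lies in $S_{x,2^{-l}}$ and has two others within distance $\Delta_l(x)$. By \eqref{eq:upper} and a union bound over triples,
\begin{equation}\label{eq:triple}
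\PROB\{T_{j,l}\}\le2^{3(j+1)d}\,K2^{-ld}\,\big(K(2\Delta_l(x))^d\big)^2\le C\,2^{3(j-l)d}\,\omega_l(x)^{2d}.
\end{equation}
For $j\ge l_0$, let $\Gamma_j$ be the event that $R_j\le2^{-l_0}$ and \eqref{eq:holes} fails for some $m\in[2^{jd},2^{(j+1)d})$. On $\Gamma_j$, take the largest $l\in[l_0,j]$ with $R_j\le2^{-l}$. The offending cell, including its nucleus, lies in $S_{x,2^{-l}}$, and $\sigma_m(x)<\Delta_l(x)$. So $T_{j,l}$ occurs. In addition, either $l=j$ or $R_j>2^{-l-1}$. By \eqref{eq:radius}, this last requirement has probability at most $C\exp(-c\,2^{(j-l)d})$, a bound that is trivial for $l=j$. Combining it with \eqref{eq:triple} through $\min(\alpha,\beta)\le\alpha^{1/4}\beta^{3/4}$, we get
\[
\sum_{j\ge l_0}\PROB\{\Gamma_j\}
\le C\sum_{l\ge l_0}\omega_l(x)^{3d/2}\sum_{j\ge l}2^{9(j-l)d/4}\exp(-c\,2^{(j-l)d}).
\]
This is finite by \eqref{eq:marc}, and the Borel--Cantelli lemma completes the proof.

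\paragraph{Proof of Theorem~\ref{thm:diff}.}
We show that for every $g\in L^1(\lambda)$ and $\mu$-almost all $x$,
\begin{equation}\label{eq:leb}
\frac1{\lambda(A_m(x))}\int_{A_m(x)}|g(z)-g(x)|\,dz\to0\qquad\text{a.s.}
\end{equation}
This suffices. Indeed, the case $g=p$ gives
\begin{equation}\label{eq:ratio}
\mu(A_m(x))/\lambda(A_m(x))\to p(x)>0,
\end{equation}
and the theorem then follows from the cases $g=fp$ and $g=p$, because
\[
|f(z)-f(x)|\,p(z)\le|f(z)p(z)-f(x)p(x)|+|f(x)|\,|p(z)-p(x)| .
\]

By the theorems of Lebesgue, Egorov and Lusin, there are $K$ and a $K$-good set $G$, of $\mu$-measure arbitrarily close to one, such that the restriction of $g$ to $G$ is continuous and
\[
\varphi(r)=\sup_{y\in G}\,r^{-d}\int_{S_{y,r}}|g(z)-g(y)|\,dz\to0\qquad\text{as }r\to0 .
\]
Fix $x\in G$ and a sequence of prototypes for which the conclusion of Lemma~\ref{lem:holes} holds. For large $m$, let $V$ be the closure of $A_m(x)$ and let $\sigma=\sigma_m(x)$. By Lemma~\ref{lem:simplex}, $V$ contains a ball $S_{b,\sigma/(4d)}$. It follows that $\sigma\to0$, and that $S_{0,2\sigma}\subseteq8d(V-b)$. Since $V$ is convex,
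\[
\lambda(V+S_{0,2\sigma})\le(1+8d)^d\lambda(V).
\]
Let $y_1,\dots,y_q$ be a maximal subset of $G\cap(V+S_{0,\sigma})$ with mutual distances greater than $\sigma$. The balls $S_{y_i,\sigma/2}$ are disjoint and lie in $V+S_{0,2\sigma}$, so $q\sigma^d\le C\lambda(V)$. By \eqref{eq:holes}, the balls $S_{y_i,2\sigma}$ cover $V$. Hence
\begin{align*}
\int_V|g(z)-g(x)|\,dz
&\le\sum_{i=1}^q\int_{S_{y_i,2\sigma}}\big(|g(z)-g(y_i)|+|g(y_i)-g(x)|\big)\,dz\\
&\le C\lambda(V)\Big(\varphi(2\sigma)+\max_i|g(y_i)-g(x)|\Big).
\end{align*}
The points $y_i$ belong to $G$ and lie within $\diam V+\sigma$ of $x$, so the last factor tends to zero. This proves \eqref{eq:leb} and the theorem.

\medskip

We turn to the estimation error. Although the partitions are not nested, the cells $A_{m,i}$ of one nucleus decrease with $m$. The next lemma treats such a chain all at once, by bracketing. Put
\[
\mu_n(A)=\frac1n\sum_{i=1}^n\IND_{\{X_i\in A\}},\qquad
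\vartheta_n(A)=\frac1n\sum_{i=1}^nY_i\,\IND_{\{X_i\in A\}},\qquad
\vartheta(A)=\int_Af\,d\mu .
\]
Fix $\eps>0$. Call a set $A$ \emph{$N$-bad} if for some $n\in[N,2N]$,
\[
\mu_n(A)=0\qquad\text{or}\qquad
\left|\frac{\vartheta_n(A)}{\mu_n(A)}-\frac{\vartheta(A)}{\mu(A)}\right|>\eps .
\]

\begin{lemma}\label{lem:chain}
Let $Y$ be bounded. Consider a finite family of Borel sets, totally ordered by inclusion and all of $\mu$-measure at least $a>0$. The union $D$ of its $N$-bad members satisfies
\[
\EXP\{\mu(D)\}\le\frac CN\,e^{-cNa},
\]
where $c$ and $C$ depend only on $\eps$ and the bound on $|Y|$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:chain}.}
After an affine change of $Y$ and a rescaling of $\eps$, we may assume that $1\le Y\le2$. Then $\mu\le\vartheta\le2\mu$. Choose $\eta>0$ so that $\gamma=(1+\eta)(1+2\eta)$ satisfies $2(\gamma^2-1)\le\eps$. Call $A$ \emph{accurate} if $\mu_n(A)/\mu(A)$ and $\vartheta_n(A)/\vartheta(A)$ lie in $[(1+\eta)^{-1},1+\eta]$ for all $n\in[N,2N]$. The summands in $\mu_n(A)$ and $\vartheta_n(A)$ lie in $[0,2]$ and have variance at most $4\mu(A)$. The maximal form of Bernstein's inequality therefore gives
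\[
\PROB\{A\text{ is not accurate}\}\le4e^{-cN\mu(A)}.
\]

The members of measure less than $1/N$ have a union of measure less than $1/N$, and they exist only if $Na<1$. Divide the other members into the classes
\[
(1+\eta)^q\le N\mu(A)<(1+\eta)^{q+1},\qquad q=0,1,\dots
\]
The smallest and largest members $A^-\subseteq A^+$ of a class satisfy $\mu(A^+)\le(1+\eta)\mu(A^-)$, and hence $\vartheta(A^+)\le(1+2\eta)\vartheta(A^-)$. If both are accurate, monotonicity shows that $\mu_n(A)/\mu(A)$ and $\vartheta_n(A)/\vartheta(A)$ lie in $[1/\gamma,\gamma]$ for every $A$ in the class. In that case no member of the class is $N$-bad. Consequently,
\[
N\,\EXP\{\mu(D)\}\le\IND_{\{Na<1\}}+8\sum_{q\ge0:\,(1+\eta)^{q+1}>Na}(1+\eta)^{q+1}e^{-c(1+\eta)^q},
\]
which is at most $Ce^{-cNa}$ with a smaller $c$.

\paragraph{Proof of Theorem~\ref{thm:suff}.}
Put $\pi_j=(m_{2^j}/2^j)^{d+2}$. As $m_n$ is nondecreasing, \eqref{eq:test} is equivalent to $\sum_j\pi_j<\infty$.

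Let $G$ be a $K$-good set on which $p\ge2/K$. Such sets have $\mu$-measure arbitrarily close to one, so it is enough to consider $x\in G$. For $m\ge d+2$, call the cell $A_{m,i}$ \emph{regular} if
\[
\delta(X'_i)\le r_2(m,i)\qquad\text{and}\qquad\lambda(A_{m,i})\le K\mu(A_{m,i}).
\]
By Lemma~\ref{lem:holes} and \eqref{eq:ratio}, for $\mu$-almost all $x\in G$, almost surely, $A_m(x)$ is regular for all large $m$.

For large $j$, let $N=2^j$ and $M=m_{2N}$. For $i\le M$, put
\[
U_{i,l}=\mu(S_{X'_i,\,r_l(M,i)}),\qquad W_i=(U_{i,2}U_{i,3}\cdots U_{i,d+1})^{1/d}.
\]
Suppose that $m\le M$ and $A_{m,i}$ is regular. For $2\le l\le d+1$, the distance $r_l(m,i)$ is at least $r_l(M,i)$ and at least $\delta(X'_i)$. So \eqref{eq:upper} gives $U_{i,l}\le K(2r_l(m,i))^d$, and Lemma~\ref{lem:simplex} gives
\begin{equation}\label{eq:W}
\mu(A_{m,i})\ge\lambda(A_{m,i})/K\ge cW_i .
\end{equation}
Spheres are $\mu$-null. By the probability integral transform, $U_{i,1},\dots,U_{i,d+1}$ are thus distributed as the $d+1$ smallest of $M-1$ independent uniform variables. Their joint density is at most $M^{d+1}$. Integrate out $u_1$, and substitute $u_2=u$ and $u_l=ut_l$ for $l\ge3$. For every $s>0$ this yields
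\begin{align}
\EXP\{e^{-sW_i}\}
&\le M^{d+1}\int_{0<u_1<\dots<u_{d+1}}e^{-s(u_2\cdots u_{d+1})^{1/d}}\,du_1\cdots du_{d+1}\nonumber\\
&\le M^{d+1}\int_{[1,\infty)^{d-1}}\int_0^\infty u^d\,e^{-su(t_3\cdots t_{d+1})^{1/d}}\,du\,dt\nonumber\\
&=d!\,(M/s)^{d+1}\int_{[1,\infty)^{d-1}}(t_3\cdots t_{d+1})^{-1-1/d}\,dt
=d!\,d^{d-1}(M/s)^{d+1}.\label{eq:laplace}
\end{align}
(For $d=1$ there is no integration in $t$.)

Let $D_j$ be the union of all cells $A_{m,i}$ with $i\le m\le M$ that are regular and $N$-bad. Condition on the prototypes, and apply Lemma~\ref{lem:chain} to the chain of regular cells of each nucleus. By \eqref{eq:W} and \eqref{eq:laplace},
\[
\EXP\{\mu(D_j)\}\le\frac CN\sum_{i=1}^M\EXP\{e^{-cNW_i}\}\le C\Big(\frac MN\Big)^{d+2}\le C\pi_{j+1}.
\]
This is summable, so almost surely $\mu$-almost every $x$ lies in only finitely many $D_j$. For almost every $x\in G$ and all large $j$, the cells $A_{m_n}(x)$ with $n\in[2^j,2^{j+1}]$ are therefore regular and not $2^j$-bad. Thus $|f_n(x)-\bar f_{m_n}(x)|\le\eps$ for all large $n$. Letting $\eps\to0$ along a sequence and applying Theorem~\ref{thm:diff} completes the proof.

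\paragraph{Proof of Theorem~\ref{thm:nec}.}
We trap $x$ in a small simplex. Simplices also govern the smallest circumradius in a Poisson--Voronoi tessellation \citep{CC14}.

Fix a label $y$, and let $x$ be a Lebesgue point of both $p$ and $P_yp$ with $p(x)P_y(x)>0$. Let $v_1,\dots,v_{d+1}$ be the vertices of a regular simplex inscribed in the unit sphere. With $\eta=1/(8d)$, define the disjoint sets
\[
Q_0=\{z:\eta/2\le\|z\|\le\eta\},\qquad Q_l=S_{v_l,\eta},\quad1\le l\le d+1 .
\]
If $\|z\|=d$, then $\langle z,v_l\rangle\ge1$ for some $l$, so that $\|z-v_l\|\le d-1/(2d)$. Such a point $z$ is closer to every point of $Q_l$ than to any point of $Q_0$.

For $n=2^j$ and $r=n^{-1/d}$, let $\Gamma_j$ be the event that the ball $S_{x,2dr}$ contains
\begin{itemize}
\item exactly $d+2$ of the first $m_n$ prototypes, one in each set $x+rQ_l$, and
\item exactly one of $X_1,\dots,X_n$, which lies in $x+rQ_0$ and has label $y$.
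\end{itemize}
On $\Gamma_j$, the cell of the prototype in $x+rQ_0$ contains $S_{x,\eta r}$. By the preceding paragraph and convexity, it is contained in $S_{x,dr}$. So it is the cell of $x$, and its only label is $y$. Hence $f_n(x)=\tilde g_n(x)=y$.

By the choice of $x$, the quantities $\mu(x+rQ_l)$, $\mu(S_{x,2dr})$ and $\PROB\{X\in x+rQ_0,\,Y=y\}$ all lie between $c/n$ and $C/n$ for large $j$. Since $m_n\to\infty$ and $m_n\le n$, for large $j$,
\[
\PROB\{\Gamma_j\}\ge\frac{m_n!}{(m_n-d-2)!}\Big(\frac cn\Big)^{d+2}\cdot n\cdot\frac cn\cdot\Big(1-\frac Cn\Big)^{m_n+n}\ge c\,\pi_j ,
\]
with $\pi_j$ as in the previous proof. There is an integer $b=b(d)$ such that, when $|i-j|\ge b$, the $2(d+2)$ sets $x+rQ_l$ used by $\Gamma_i$ and $\Gamma_j$ are disjoint. On $\Gamma_i\cap\Gamma_j$ they are occupied by distinct prototypes, so a union bound gives, for large $i$ and $j$,
\[
\PROB\{\Gamma_i\cap\Gamma_j\}\le C\pi_i\pi_j\le C\,\PROB\{\Gamma_i\}\PROB\{\Gamma_j\}.
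\]
The series $\sum_j\pi_j$ diverges along some residue class modulo $b$. By the lemma of \citet{KS64}, divergence together with this pairwise bound implies that infinitely many $\Gamma_j$ occur with positive probability. Each $\Gamma_j$ is symmetric in the first $m_n$ prototypes and in the first $n$ labeled pairs. The event that infinitely many occur is therefore invariant under finite permutations of the triples $(X_i,Y_i,X'_i)$. By the Hewitt--Savage law it has probability one.

\section{Proof of inconsistency in the plane}

The only geometry that we need is in the following lemma. Call $0,1,\dots,T-1$ \emph{sites}, and split them into two sets $E$ and $F$. Give each site $s$ an integer $\tau(s)>s$, with $\tau(s)=T$ for $s\in E$. Say that $t$ \emph{sees} $s$ if
\[
s\le t\qquad\text{and}\qquad\big(\,t\in F\ \text{ or }\ t<\tau(s)\,\big).
\]

\begin{lemma}\label{lem:sites}
There are points $v_0,\dots,v_{T-1}\in\R^2$ such that, for every $t$, the distance $\|v_t-v_s\|$ strictly increases as $s$ runs first through the sites that $t$ sees, in decreasing order, and then through the remaining sites, in increasing order.
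\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:sites}.}
Put $u_t=(1,-t)$ for $t\in E$ and $u_t=(\tau(t)-\frac12,\,1)$ for $t\in F$. Let $s<t$. The inner product $\langle u_s,u_t\rangle$ is positive if both sites are in $E$ or both are in $F$. It equals $\tau(t)-\frac12-s>0$ if $s\in E$ and $t\in F$, and it equals $\tau(s)-\frac12-t$ if $s\in F$ and $t\in E$. So it is never zero, and it is positive exactly when $t$ sees $s$.

Let $v_t=R^tu_t$ and $D_t(s)=\|v_t-v_s\|^2-\|v_t\|^2$. As $R\to\infty$,
\[
D_t(s)\sim
\begin{cases}
-2\langle u_s,u_t\rangle R^{s+t}&\text{if }s<t,\\
-\|u_t\|^2R^{2t}&\text{if }s=t,\\
\|u_s\|^2R^{2s}&\text{if }s>t .
\end{cases}
\]
For large $R$, therefore, $|D_t(s)|$ strictly increases with $s$, and $D_t(s)$ is negative if $t$ sees $s$ and positive otherwise. This is the required order.

\paragraph{Proof of Theorem~\ref{thm:plane}.}
Let $\mathcal M$ be an infinite set of powers of two. We construct $(\mu,f)$ from $\mathcal M$ alone, and prove the conclusions for every sequence with $m_n\to\infty$ and $m_n/n\to0$ that admits a constant $\kappa$ such that
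\begin{equation}\label{eq:compat}
\text{every large $M\in\mathcal M$ satisfies $M/\kappa\le m_n\le\kappa M$ for some $n$.}
\end{equation}
For a given sequence, take $\mathcal M=\{2^{\lfloor\log_2m_n\rfloor}:n\ge1\}$. For the last assertion of the theorem, take all powers of two.

\medskip\noindent\emph{The $k$-th stage.}
We define a system of $T_k$ sites by induction on $k\ge1$, omitting the index $k$ where possible. Put
\[
L=2^k,\qquad B=L^2,\qquad N=T_1\cdots T_{k-1}.
\]
Choose $M_1,\dots,M_B\in\mathcal M$ with $M_1\ge B^3N^2$ and $M_{i+1}\ge B^3M_i$, and set
\[
T=T_k=\frac{B^3M_B}{N},\qquad w_i=\frac{B^3M_B}{M_i}\quad(1\le i\le B),\qquad w_{B+1}=1 .
\]
All these numbers are powers of two, and for $i\le B$,
\begin{equation}\label{eq:scales}
T\ge B^3w_1,\qquad w_i\ge B^3w_{i+1},\qquad\frac{w_i}{NT}=\frac1{M_i}.
\end{equation}

A \emph{head of order} $i\le B$ is an interval of sites $[a,a+w_i)$ with $a$ divisible by $Bw_i$. The \emph{level} of a site is the least order of a head that contains it, or $B+1$ if there is none. A head of order less than $i$ is a union of aligned intervals of length $Bw_i$. So, if a head $[a,a+w_i)$ contains a site of level $i$, then
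\begin{equation}\label{eq:levels}
\text{the level equals $i$ on $[a,a+w_i)$ and exceeds $i$ on $[a+w_i,a+Bw_i)$.}
\end{equation}
Let $E=E_k$ consist of the sites divisible by $L$, and $F$ of the others. For $s\in F$ of level $i$, put $\tau(s)=s+Bw_i$. Let $v^{(k)}_t$ be the points given by Lemma~\ref{lem:sites}.

Call a site \emph{exposed} if it belongs to $F$, has level $i\le B$, and lies in the second half of its head $[a,a+w_i)$, where $a>0$. For a uniformly chosen site, membership in a head of order $i$ has probability $1/B$. These $B$ events are independent, since they involve disjoint sets of binary digits. So at least a fraction $1-1/e$ of the sites have level at most $B$. Those with $a=0$ form the interval $[0,w_1)$, a fraction at most $1/64$. In each of the other heads, a fraction $(1-1/L)/2\ge1/4$ of the sites is exposed. Altogether, at least $1/8$ of the sites are exposed.

\medskip\noindent\emph{The distribution.}
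Let the digits $\xi_k$ be independent and uniform on $\{0,\dots,T_k-1\}$, and let $\mu$ be the distribution of
\[
X=\sum_{k\ge1}\eps_k\,v^{(k)}_{\xi_k}.
\]
To choose the $\eps_k>0$, let $\gamma_k$ be the least positive value of $\|v^{(k)}_t-v^{(k)}_{s'}\|-\|v^{(k)}_t-v^{(k)}_s\|$ over all sites $t,s,s'$. Take $\eps_k$ decreasing so fast that
\[
\sum_{l>k}\eps_l\max_t\|v^{(l)}_t\|<\eps_k\gamma_k/4\qquad\text{for all }k.
\]
A \emph{$k$-block} is the set of sums whose first $k-1$ digits are prescribed. If $x,y,z$ lie in one $k$-block and have $k$-th digits $t,s,s'$, then
\begin{equation}\label{eq:order}
\|v^{(k)}_t-v^{(k)}_s\|<\|v^{(k)}_t-v^{(k)}_{s'}\|\quad\Longrightarrow\quad\|x-y\|<\|x-z\| .
\end{equation}
Taking $s=t$ shows that a sum determines its digits. It also shows that each point is closer to every point of its own $k$-block than to any point of another $k$-block. The sums form the compact support of $\mu$, and we ignore all other points. There are $N$ different $k$-blocks. Within one of them, we identify a site with the set of points having that $k$-th digit. This set has mass $1/(NT)$.

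Since $\PROB\{\xi_k\in E_k\}=2^{-k}$, almost every point has $\xi_k\in E_k$ for only finitely many $k$. Let $f\in\{0,1\}$ be the parity of the number of such $k$, and put $f=0$ where this is undefined. By the second Borel--Cantelli lemma, almost every point also has infinitely many exposed digits. Fix a point $x$ with both properties, and an integer $H\ge9$.

\medskip\noindent\emph{A configuration of prototypes.}
Consider a stage $k$ at which the digit $t$ of $x$ is exposed, with level $i$ and head $[a,a+w)$, where $w=w_i$. Take $k$ so large that $L\ge H$, that $x$ has no digit in $E_l$ for $l\ge k$, and that \eqref{eq:compat} provides $n=n_k$ with $m=m_n\in[M_i/\kappa,\kappa M_i]$. All limits below are along these stages. Note that $m$ and $n$ tend to infinity.

Let $\Gamma_k$ be the event that the first $m$ prototypes satisfy the following conditions, in which all sites are taken within the $k$-block of $x$.
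\begin{itemize}
\item[(a)] There is exactly one prototype in $F\cap[a,a+w/2)$, none in $F\cap[a+w/2,a+w)$, and none in $E\cap[a,a+HLw)$.
\item[(b)] There is exactly one prototype in each of $F\cap[a-w,a)$ and $F\cap[a+w,a+2w)$.
\item[(c)] There are at most $B^2$ prototypes in $[a,a+Bw)$.
\item[(d)] Every $k$-block contains a prototype.
\end{itemize}
The five sets in (a) and (b) are disjoint. By \eqref{eq:scales} their total mass is at most $(H+3)/M_i$, and each of the three that must be hit has mass at least $1/(4M_i)$. So (a) and (b) hold with probability at least
\[
m(m-1)(m-2)\,(4M_i)^{-3}\big(1-(H+3)/M_i\big)^m .
\]
By Markov's inequality, (c) fails with probability at most $\kappa/B$. Condition (d) fails with probability at most $Ne^{-m/N}\le Ne^{-B^3N/\kappa}$. Both bounds tend to zero, and hence
\begin{equation}\label{eq:prob}
\liminf_k\PROB\{\Gamma_k\}\ge(4\kappa)^{-3}e^{-\kappa(H+3)}>0 .
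\end{equation}

\medskip\noindent\emph{The cell of $x$.}
Suppose that $\Gamma_k$ occurs. Let $s$ be the site of the prototype in (a), and let $A$ be the cell of that prototype. By (d), every point has its nearest prototype in its own $k$-block. The site $s$ holds only one prototype, so by \eqref{eq:order} the cell $A$ is a union of whole sites of the block of $x$. By Lemma~\ref{lem:sites}, a site is assigned to the last occupied site that it sees. If it sees none, it is assigned to the first occupied site of the block, which by (b) is not $s$. Thus $A$ consists of exactly those sites for which $s$ is the last occupied site seen. We draw three conclusions.

First, $A=A_m(x)$. Indeed, $t\in F$, $s<t<a+w$, and $s$ is the only occupied site in $[a,a+w)$.

Second, $A$ contains at most $2w$ sites of $F$. By (b), all of them lie in $[s,a+2w)$.

Third, $A$ contains at least $(H-2)w$ sites of $E$. To see this, note that $E\cap[a+w,a+HLw)$ has at least $(H-1)w$ sites. Each of them sees $s$, because $\tau(s)\ge a+Bw\ge a+HLw$ by \eqref{eq:levels}. Such a site belongs to $A$ unless it sees an occupied site $s'>s$. By (a), any such $s'$ lies in $F\cap[a+w,a+Bw)$. By \eqref{eq:levels} its level exceeds $i$, so at most $Bw_{i+1}$ sites of $E$ see it. By (c) and \eqref{eq:scales}, at most $B^3w_{i+1}\le w$ sites are lost in this way.

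It follows that sites of $E$ carry at least a fraction $1-2/H$ of the mass of $A$. Within each of them, a fraction at least $1-2^{-k}$ of the mass has no digit in $E_l$ for any $l>k$. These points have exactly one more digit in the sets $E_l$ than $x$ has, so their label is $1-f(x)$. Therefore, on $\Gamma_k$,
\begin{equation}\label{eq:bias}
|\bar f_m(x)-f(x)|\ge(1-2/H)(1-2^{-k})\ge1-3/H .
\end{equation}

\medskip\noindent\emph{Conclusion.}
On $\Gamma_k$ we also have $n\mu(A)\ge n/M_i\ge n/(\kappa m_n)\to\infty$. Let $\Gamma'_k$ be the part of $\Gamma_k$ on which $A$ contains a labeled point and $|f_n(x)-\bar f_m(x)|\le1/H$. Chebyshev's inequality, applied to $\mu_n(A)$ and $\vartheta_n(A)$ conditionally on the prototypes, gives $\PROB\{\Gamma_k\setminus\Gamma'_k\}\to0$. So \eqref{eq:prob} holds for $\Gamma'_k$ as well. On $\Gamma'_k$,
\begin{equation}\label{eq:error}
|f_n(x)-f(x)|\ge1-4/H>1/2,
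\end{equation}
and hence $\tilde g_n(x)\ne f(x)$. This proves that $\limsup_n\PROB\{\tilde g_n(x)\ne f(x)\}>0$.

By Fatou's lemma, infinitely many $\Gamma'_k$ occur with positive probability. On $\Gamma_k$ the cell of $x$ is determined without any tie breaking. Thus $\Gamma'_k$ is symmetric in the first $m$ prototypes and in the first $n$ labeled pairs. By the Hewitt--Savage law, infinitely many $\Gamma'_k$ occur almost surely, so that $x$ is misclassified infinitely often. This holds for every $H\ge9$, and \eqref{eq:bias} and \eqref{eq:error} complete the proof of Theorem~\ref{thm:plane}.

\end{document}
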